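\documentclass[12pt]{article}
\usepackage{amsthm,amssymb,amsmath,times}
\usepackage[paper=a4paper,margin=2.5cm]{geometry}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cT}{\mathcal T}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\LS}{C_{\mathrm{LS}}}
\newcommand{\MLS}{C_{\mathrm{MLS}}}
\newcommand{\AT}{C_{\mathrm{AT}}}
\newcommand{\HS}{C_{\mathrm{HS}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Hypercontractivity of Glauber Dynamics: The Log-Sobolev Constant of Ising Models with Bounded Operator Norm}
\author{Claude}
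\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider an Ising model, at any temperature and in any field, whose interaction matrix $J$ has operator norm at most $K$. Let $e^{-L}$ be its smallest single-spin marginal probability. We prove that the log-Sobolev constant of the Glauber dynamics, in the sense of Gross, equals the modified log-Sobolev constant plus $L$, up to factors depending only on $K$. We also prove that the log-Sobolev inequality for the unweighted discrete gradient implies the modified one, with a loss depending only on $K$. In zero field the three inequalities are therefore equivalent. If $0\preceq J\prec\Id$, the log-Sobolev constant lies between $L$ and $2L+8/(1-\|J\|)$. For the zero-field Sherrington--Kirkpatrick model at $\beta<1/4$ we obtain, with high probability, dimension-free hypercontractivity, $L^\infty$ mixing in continuous time $O(\log n)$, and the influence theorems of Kahn--Kalai--Linial, Talagrand and Friedgut.
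\end{abstract}

\section{Introduction}
This paper concerns the log-Sobolev inequality for Ising models whose interactions are controlled only in operator norm. The main example is the Sherrington--Kirkpatrick (SK) model. Let $X\in\{\pm1\}^n$ have the law
\begin{equation}\label{eq:ising}
\nu(x)=\frac1Z\exp\Big(\frac12\langle x,Jx\rangle+\langle h,x\rangle\Big).
\end{equation}
Adding a multiple of the identity to the symmetric matrix $J$ does not change $\nu$, so we take $J\succeq0$ throughout. We write $\|J\|$ for its operator norm, $x_{\sim i}$ for $x$ with coordinate $i$ deleted, and $x^i$ for $x$ with coordinate $i$ flipped. In the Glauber dynamics, each spin is resampled at rate one from its conditional law. Its Dirichlet form, and the form of the unweighted discrete gradient, are
\[
\cE(f,g)=\sum_i\EE\Cov(f,g\mid X_{\sim i}),\qquad \cD(f)=\sum_i\EE\big(f(X)-f(X^i)\big)^2 .
\]
With $\Ent F=\EE F\log F-\EE F\log\EE F$, we consider the best constants in
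\begin{align}
\Ent f^2&\le \LS\,\cE(f,f),\label{eq:ls}\\
\Ent f^2&\le C_\nabla\,\cD(f),\label{eq:grad}\\
\Ent F&\le \MLS\,\cE(F,\log F),\label{eq:mls}\\
\Ent F&\le \AT\sum_i\EE\Ent(F\mid X_{\sim i}),\label{eq:at}
\end{align}
for real $f$ and positive $F$. These are the log-Sobolev inequality of Gross \cite{Gross}, the gradient log-Sobolev inequality, the modified log-Sobolev inequality, and approximate tensorization. The first is equivalent to hypercontractivity of the dynamics. It controls mixing in $L^\infty$ and the expansion of small sets, and for the uniform measure it underlies much of the analysis of Boolean functions.

Bauerschmidt and Bodineau \cite{BB} proved \eqref{eq:grad} with a dimension-free constant when $\|J\|<1$. Eldan, Koehler and Zeitouni \cite{EKZ} observed that $\cD$ can exceed $\cE$ by a factor $e^{\Theta(\sqrt n)}$ in the SK model, so that comparing the forms gives no useful bound for the Glauber dynamics. They proved a spectral gap for $\cE$ under the same condition by a different method. They also noted that \eqref{eq:ls} cannot hold uniformly in this class, since it fails for biased product measures. Dimension-free bounds in \eqref{eq:mls} and \eqref{eq:at} follow from the later works \cite{AJKPV,CE}. For the SK model, optimal mixing in total variation is now known for $\beta<1/2$ \cite{Wang}, and a zero-field spectral gap for $\beta<1$ \cite{OAI}.

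These results leave \eqref{eq:ls} open. The general upgrade from \eqref{eq:mls} to \eqref{eq:ls}, due to Salez, Tikhomirov and Youssef \cite{STY}, loses a factor $\log(1/p)$, where $p$ is the smallest transition probability. In the SK model this factor is of order $\sqrt n$ at every fixed $\beta>0$, even in zero field. The closest work to ours is the preprint \cite{HS}, which compares functional inequalities through the Hubbard--Stratonovich transformation. It obtains an equivalence for Poincar\'e inequalities and deduces \eqref{eq:grad} and \eqref{eq:at} from \eqref{eq:mls}. It asks whether there is also an equivalence for log-Sobolev inequalities.

Our main result determines how all four constants are related. Let
\[
L=\max_{i\le n,\ s=\pm1}\log\frac1{\nu(X_i=s)} .
\]
This involves only unconditional marginals, and it equals $\log2$ when $h=0$. If $\|J\|\le K$, then for every $n$ and $h$,
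\begin{equation}\label{eq:main}
1+C_\nabla\asymp\MLS\asymp\AT,\qquad\qquad \LS\asymp \MLS+L,
\end{equation}
where the implied constants depend only on $K$. No high-temperature assumption is made. The new implications are the upper bound on $\LS$ and the passage from \eqref{eq:grad} to \eqref{eq:mls}. The first shows that a biased spin, the obstruction noted in \cite{EKZ}, is the only obstruction to upgrading \eqref{eq:mls}. The second shows that the inequality of \cite{BB} does control the Glauber dynamics, although the two forms are not comparable. For $h=0$ and $\|J\|<1$ we get the explicit bound
\[
\Ent f^2\le\frac{8}{1-\|J\|}\,\cE(f,f).
\]

As in \cite{BB}, we write $\nu$ as a mixture of product measures with random fields. The log-Sobolev constant of a component is governed by its largest field, which is typically unbounded in $n$. We therefore expand $f$ in the Fourier basis of each component, regard each coefficient as a function of the fields, and apply a continuous log-Sobolev inequality to the coefficients one at a time. An exact identity sums their gradients. For the passage from \eqref{eq:grad} to \eqref{eq:mls}, we use optimal transport to replace an arbitrary density by one whose logarithm has bounded increments.

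Section~\ref{sec:ls} proves the bound on $\LS$, and Section~\ref{sec:equiv} completes the proof of \eqref{eq:main}. Section~\ref{sec:mix} treats mixing, Section~\ref{sec:inf} influences, and Section~\ref{sec:ex} examples. Appendix~\ref{app} contains a transport inequality used in Section~\ref{sec:equiv}.

\section{Log-Sobolev Inequality}\label{sec:ls}
Let $\xi$ be a standard Gaussian vector in $\RR^n$, independent of $X$, and put
\[
Y=J^{1/2}X+\xi,\qquad W=h+J^{1/2}Y .
\]
For $y\in\RR^n$ write $w=h+J^{1/2}y$. Given $Y=y$, the vector $X$ has the product law $\nu_y(x)\propto e^{\langle w,x\rangle}$. The law of $Y$ is the Hubbard--Stratonovich measure, whose density is proportional to
\begin{equation}\label{eq:density}
\exp\Big(-\frac{|y|^2}2+\sum_i\log\cosh w_i\Big).
\end{equation}
Let $\HS$ be the best constant in $\Ent g(Y)^2\le\HS\,\EE|\nabla g(Y)|^2$. If $\|J\|<1$, the density \eqref{eq:density} is $(1-\|J\|)$-strongly log-concave, and the Bakry--\'Emery criterion \cite{BGL} gives
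\begin{equation}\label{eq:BE}
\HS\le\frac2{1-\|J\|}.
\end{equation}

\begin{theorem}\label{thm:ls}
For every $J\succeq0$ and $h\in\RR^n$,
\[
L\ \le\ \LS\ \le\ \Lambda:=2L+4+4\|J\|\HS .
\]
In particular, if $\|J\|<1$ then $\LS\le2L+4+8\|J\|/(1-\|J\|)$. If in addition $h=0$, then $\LS\le8/(1-\|J\|)$.
\end{theorem}

\begin{proof}
Let $f$ be the indicator of $\{X_i=s\}$ and let $p=\EE f$. Then $\Ent f^2=p\log(1/p)$ and $\cE(f,f)\le\Var f\le p$. This gives the lower bound.

For the upper bound, set $m_i=\tanh w_i$ and $s_i=1/\cosh w_i$. The functions
\[
\chi_S(x,y)=\prod_{i\in S}\frac{x_i-m_i}{s_i},\qquad S\subseteq[n],
\]
form an orthonormal basis of $L^2(\nu_y)$ for each $y$. Expand $f(x)=\sum_S\hat f_S(y)\chi_S(x,y)$. By the law of total variance,
\begin{equation}\label{eq:cond}
\EE\sum_S|S|\,\hat f_S(Y)^2=\sum_i\EE\Var(f\mid X_{\sim i},Y)\le\cE(f,f).
\end{equation}
This is the counterpart of the supermartingale property of the Dirichlet form in \cite{EKZ}. We need two lemmas, which are proved below. The parameters $t$ and $\mathcal F$ in the first are for use in Section~\ref{sec:inf}.

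\begin{lemma}\label{lem:fourier}
Let $t\ge0$, and let $\mathcal F$ be a family of subsets of $[n]$ closed under taking supersets. The functions $b_S=e^{-t|S|}\hat f_S\mathbf 1_{S\in\mathcal F}$ satisfy, at every $y$,
\[
\sum_S|\nabla b_S|^2\le e^{2t}\|J\|\sum_S|S|\,b_S^2 .
\]
\end{lemma}

\begin{lemma}\label{lem:joint}
Let $b_S:\RR^n\to\RR$ be bounded smooth functions with bounded gradients, and let $\varphi=\sum_Sb_S(Y)\chi_S(X,Y)$. Then
\[
\Ent\varphi^2\le3\HS\sum_S\EE|\nabla b_S|^2+\big(2L+4+\|J\|\HS\big)\sum_S|S|\,\EE b_S^2 .
\]
\end{lemma}

Take $t=0$ and let $\mathcal F$ consist of all sets, so that $b_S=\hat f_S$ and $\varphi=f(X)$. The two lemmas and \eqref{eq:cond} give $\Ent f^2\le\Lambda\,\cE(f,f)$. The remaining assertions follow from \eqref{eq:BE} and from $2\log2+4<8$.
\end{proof}

\subsection{Derivatives of the Fourier coefficients}
\begin{proof}[Proof of Lemma~\ref{lem:fourier}]
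Identify $f$ with its multilinear extension. Its Taylor expansion at $m$ gives $\hat f_S=\partial_Sf(m)\prod_{i\in S}s_i$, which we regard as a function of $w\in\RR^n$. The factor $\partial_Sf(m)$ does not depend on $m_j$ for $j\in S$. Since $dm_j/dw_j=s_j^2$ and $ds_j/dw_j=-m_js_j$, we obtain the following form of the Margulis--Russo formula:
\[
\frac{\partial\hat f_S}{\partial w_j}=\begin{cases}s_j\,\hat f_{S\cup\{j\}},&j\notin S,\\ -m_j\,\hat f_S,&j\in S.\end{cases}
\]
As $m_j^2+s_j^2=1$, every pair $j\in T$ satisfies the identity
\[
(\partial_{w_j}\hat f_T)^2+(\partial_{w_j}\hat f_{T\setminus\{j\}})^2=\hat f_T^2 .
\]
If $T\notin\mathcal F$, then $T\setminus\{j\}\notin\mathcal F$ as well. Hence, in all cases,
\[
(\partial_{w_j}b_T)^2+(\partial_{w_j}b_{T\setminus\{j\}})^2\le e^{2t}b_T^2 .
\]
Summing over $T$ and $j\in T$ counts each derivative $\partial_{w_j}b_S$ exactly once. To finish, use $\nabla_y=J^{1/2}\nabla_w$.
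\end{proof}

\subsection{Entropy on the joint space}
We use the variational inequality for entropy: for $F\ge0$,
\begin{equation}\label{eq:var}
\EE[F\Psi]\le\Ent F+\EE F\cdot\log\EE e^{\Psi}.
\end{equation}
We also use the two-point inequality \cite[Theorem A.2]{DSC}. For a single spin with mean $\tanh w$, it reads
\begin{equation}\label{eq:two}
\Ent f^2\le2w\coth w\cdot\Var f\le2(1+|w|)\Var f .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:joint}]
Write $C=\HS$, and decompose $\Ent\varphi^2=\Ent\EE[\varphi^2\mid Y]+\EE\Ent(\varphi^2\mid Y)$. Entropy is convex and homogeneous, hence subadditive, so
\begin{equation}\label{eq:outer}
\Ent\EE[\varphi^2\mid Y]=\Ent\sum_Sb_S^2\le\sum_S\Ent b_S^2\le C\sum_S\EE|\nabla b_S|^2 .
\end{equation}
Tensorization of entropy for $\nu_y$ and \eqref{eq:two} give
\begin{equation}\label{eq:inner}
\EE\Ent(\varphi^2\mid Y)\le2\sum_S\EE\Big[b_S^2\sum_{i\in S}(1+|W_i|)\Big].
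\end{equation}
It remains to remove the weights $|W_i|$. Let $\bar w=\EE W$. By Herbst's argument \cite{BGL},
\begin{equation}\label{eq:herbst}
\EE e^{\langle\theta,W-\bar w\rangle}\le e^{\|J\|C|\theta|^2/4},\qquad\theta\in\RR^n .
\end{equation}
Choose $s=\pm1$ with $s\bar w_i=|\bar w_i|$. Then
\[
e^{-L}\le\nu(X_i=-s)=\EE\frac1{1+e^{2sW_i}}\le\EE e^{-sW_i}\le e^{-|\bar w_i|+\|J\|C/4},
\]
so $|\bar w_i|\le L+\|J\|C/4$.

Next let $\Psi_S=\sum_{i\in S}|W_i-\bar w_i|$. Summing \eqref{eq:herbst} over the sign vectors supported on $S$ gives $\log\EE e^{\Psi_S}\le|S|(\log2+\|J\|C/4)$. Apply \eqref{eq:var} to $b_S^2$ and $\Psi_S$, and then the log-Sobolev inequality for $Y$. The result is
\[
\EE\Big[b_S^2\sum_{i\in S}|W_i|\Big]\le C\,\EE|\nabla b_S|^2+|S|\Big(L+\log2+\frac{\|J\|C}2\Big)\EE b_S^2 .
\]
Insert this in \eqref{eq:inner} and add \eqref{eq:outer}.
\end{proof}

\section{Equivalence of the entropy inequalities}\label{sec:equiv}
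In this section, the constants implied by $\lesssim$ and $\asymp$ depend only on $K$.

\begin{theorem}\label{thm:equiv}
If $0\preceq J\preceq K\,\Id$, then for every $h\in\RR^n$,
\[
1+C_\nabla\asymp\MLS\asymp\AT\asymp\HS,\qquad\qquad\LS\asymp\Lambda\asymp\MLS+L .
\]
When $h=0$, all of these quantities are comparable.
\end{theorem}

\begin{proof}
We begin with some standard relations. Let $C_{\mathrm P}$ be the inverse spectral gap of the Glauber dynamics. Then
\begin{equation}\label{eq:standard}
1\le C_{\mathrm P}\le2\MLS,\qquad4\MLS\le\LS,\qquad\MLS\le\AT,\qquad\HS\ge2 .
\end{equation}
For the first, test with $x_1$ and linearize \eqref{eq:mls}. The second follows from $\cE(F,\log F)\ge4\cE(\sqrt F,\sqrt F)$, the third from $\Ent F\le\Cov(F,\log F)$, and the last from $\Var Y_1\ge1$. Moreover, $w\coth w\le\cosh^2w$, so the first inequality in \eqref{eq:two} gives $C_\nabla\le\AT/2$.

Next we recall why $\HS$ controls $\AT$; compare \cite{BB,CE,HS}. For $F>0$, let $G(y)=\EE_{\nu_y}F$ and $v=\Cov_{\nu_y}(X,F)$, so that $\nabla G=J^{1/2}v$. Apply \eqref{eq:var} under $\nu_y$ with $\Psi=\langle v,X-m\rangle/G$. Hoeffding's lemma gives $|v|^2\le2G\Ent_{\nu_y}F$, and so $|\nabla\sqrt G|^2\le\frac12\|J\|\Ent_{\nu_y}F$. Therefore
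\begin{equation}\label{eq:factor}
\Ent F=\Ent G+\EE\Ent(F\mid Y)\le\Big(1+\frac{\|J\|\HS}2\Big)\EE\Ent(F\mid Y).
\end{equation}
By tensorization and the chain rule,
\[
\EE\Ent(F\mid Y)\le\sum_i\EE\Ent(F\mid X_{\sim i},Y)\le\sum_i\EE\Ent(F\mid X_{\sim i}).
\]
Thus $\max(1+C_\nabla,\MLS)\lesssim\AT\lesssim\HS$.

To close the cycle, fix
\[
\kappa=3+4K^2,\qquad M=12\kappa^2 .
\]
Let $C_*$ be the best constant in the restricted inequality
\begin{equation}\label{eq:restricted}
\Ent F\le C_*\,\cD(\sqrt F)\qquad\text{for all $F>0$ with }\ \max_{x,i}\Big|\log\frac{F(x^i)}{F(x)}\Big|\le M .
\end{equation}
Clearly $C_*\le C_\nabla$. To compare $C_*$ with $\MLS$, note that an edge $\{x,x'\}$ has weight $\nu(x)\nu(x')/(\nu(x)+\nu(x'))$ in $\cE$ and weight $\nu(x)+\nu(x')$ in $\cD$. The former is at most a quarter of the latter. Also, for $a,b>0$ and $\ell=|\log(a/b)|$,
\[
(a-b)\log(a/b)=\ell\coth(\ell/4)\,(\sqrt a-\sqrt b)^2\le(4+\ell)(\sqrt a-\sqrt b)^2 .
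\]
It follows that $C_*\le(1+M/4)\MLS$. The main step, proved in the next two subsections, is the following.

\begin{lemma}\label{lem:upgrade}
$\HS\lesssim1+C_*$.
\end{lemma}

Since $\MLS\ge1/2$, the lemma gives $\HS\lesssim\min(1+C_\nabla,\MLS)$. This proves the first chain of equivalences. Theorem~\ref{thm:ls} and \eqref{eq:standard} then give $\max(L,4\MLS)\le\LS\le\Lambda\lesssim\MLS+L$.
\end{proof}

\subsection{The restricted inequality in the continuum}
Let $A=J+\kappa\,\Id$ and $\tilde Y=A^{1/2}X+\xi$. The law $\mu$ of $\tilde Y$ has density $e^{-U}$, where
\[
U(y)=\frac{|y|^2}2-\sum_i\log\cosh\big(h_i+(A^{1/2}y)_i\big)+\text{const}.
\]
Let $R=J^{1/2}A^{-1/2}$, and let $\xi'$ be another independent standard Gaussian. Then $Y$ has the law of $R\tilde Y+(\Id-R^2)^{1/2}\xi'$, which is a $1$-Lipschitz function of $(\tilde Y,\xi')$. So $\HS$ is at most the maximum of $2$ and the log-Sobolev constant of $\mu$, and it suffices to bound the latter.

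Put $a_i=2A^{1/2}e_i$. Flipping spin $i$ shifts $\tilde Y$ by $\pm a_i$.

\begin{lemma}\label{lem:cont}
Let $\sigma=e^u\mu$ be a probability measure. Suppose that $|u(y+ta_i)-u(y)|\le M|t|$ for all $y\in\RR^n$, $t\in\RR$ and $i\le n$. Then its relative entropy satisfies
\[
D(\sigma\|\mu)\le B\int|\nabla u|^2\,d\sigma,\qquad B=\frac12+4\|A\|e^{4\|A\|+2M}C_* .
\]
\end{lemma}

\begin{proof}
Let $G=e^u$ and $F(x)=\EE_xG$, where $\EE_x$ denotes expectation over $\tilde Y$ given $X=x$. The function $F$ is admissible in \eqref{eq:restricted}. The Gaussian log-Sobolev inequality, applied given $X$, therefore yields
\[
D(\sigma\|\mu)=\EE\Ent(G\mid X)+\Ent F\le\frac12\int|\nabla u|^2d\sigma+C_*\,\cD(\sqrt F).
\]
Fix $x$ and $i$, and let $b=-x_ia_i$, so that $|b|^2\le4\|A\|$. Write $Z_v=e^{\langle v,\xi\rangle-|v|^2/2}$. Shifting the Gaussian gives
\[
F(x^i)-F(x)=\int_0^1\EE_x\big[\langle b,\nabla u\rangle\,G\,Z_{tb}\big]\,dt .
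\]
For $0\le t\le1$, the hypothesis on $u$ gives
\[
\EE_x[GZ_{tb}^2]=e^{t^2|b|^2}\,\EE_xG(\tilde Y+2tb)\le e^{4\|A\|+2M}F(x).
\]
By Cauchy--Schwarz,
\[
\big(\sqrt{F(x^i)}-\sqrt{F(x)}\big)^2\le\frac{(F(x^i)-F(x))^2}{F(x)}\le e^{4\|A\|+2M}\,\EE_x\big[\langle a_i,\nabla u\rangle^2G\big].
\]
Sum over $i$, using $\sum_i\langle a_i,\nabla u\rangle^2\le4\|A\||\nabla u|^2$, and average over $x$.
\end{proof}

\subsection{Regularization by transport}
We now reduce arbitrary densities to those of Lemma~\ref{lem:cont}. Inequalities restricted to regular test functions were studied in \cite{BL,GRS}, and regularization of test functions is also central to \cite{STY}. Our regularization is one step of the variational scheme of Jordan, Kinderlehrer and Otto \cite{JKO}, with a cost of linear growth. We combine it with an inequality of HWI type \cite{OV}.

Let $H(t)=\sqrt{1+t^2}-1$, and define
\[
c(v)=3\kappa^2\sum_iH\big((A^{-1/2}v)_i\big).
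\]
This function is smooth, strictly convex and Lipschitz, and its Hessian is bounded. From $|H'|\le1$, $(H')^2\le2H$ and $A\succeq\kappa\,\Id$ we get
\begin{equation}\label{eq:cost}
|\langle a_i,\nabla c\rangle|\le6\kappa^2=M/2,\qquad|\nabla c|^2\le6\kappa\,c .
\end{equation}
The large diagonal shift $\kappa$ allows this cost to absorb all the nonconvexity of $U$:
\begin{equation}\label{eq:semi}
U(y+v)-U(y)-\langle\nabla U(y),v\rangle\ge\frac{|v|^2}4-c(v).
\end{equation}
To verify \eqref{eq:semi}, put $z=A^{-1/2}v$ and $q=Jz$. The argument of the $i$th $\log\cosh$ changes by $d_i=\kappa z_i+q_i$, and its first-order Taylor remainder is at most $\min(d_i^2/2,\,2|d_i|)$. If $|z_i|\le1$, this is at most $\kappa^2z_i^2+q_i^2$. If $|z_i|>1$, it is at most $2\kappa|z_i|+1+q_i^2\le\kappa^2|z_i|+q_i^2$. Now $\min(t^2,|t|)\le3H(t)$, and $|q|^2\le K^2|v|^2/\kappa\le|v|^2/4$. Summing over $i$ gives \eqref{eq:semi}.

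Write $\cT_c(\rho,\sigma)$ for the infimum of $\int c(y'-y)\,d\pi$ over couplings $\pi$ of $\rho$ and $\sigma$. In Appendix~\ref{app} we deduce the following from \eqref{eq:semi}.

\begin{lemma}\label{lem:hwi}
Let $\rho=g^2\mu$ and $\sigma=e^u\mu$ be probability measures, with $g\in C_c^\infty(\RR^n)$ and $u$ Lipschitz. Then
\[
D(\rho\|\mu)\le D(\sigma\|\mu)+\cT_c(\rho,\sigma)+4\int|\nabla g|^2d\mu .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:upgrade}]
Let $\rho=g^2\mu$ be as in Lemma~\ref{lem:hwi}, and put $I=4\int|\nabla g|^2d\mu$. Fix $\delta>0$. Choose a finitely supported probability measure $\rho'$, with masses $p_k>0$ at distinct points $y_k$, whose Wasserstein distance from $\rho$ satisfies $2\,\mathrm{Lip}(c)\,W_1(\rho,\rho')\le\delta$. For a real vector $t=(t_k)$, define
\[
u_t(y)=\max_k\big(t_k-2c(y-y_k)\big),\qquad\Phi(t)=\sum_kp_kt_k-\log\int e^{u_t}d\mu .
\]
The function $\Phi$ is continuous, and it is unchanged when a constant is added to all the $t_k$. On the set $\{\max_kt_k=0\}$, it tends to $-\infty$ as $\min_kt_k\to-\infty$. So it has a maximizer $t$, which we normalize by $\int e^{u_t}d\mu=1$. Put $u=u_t$ and $\sigma=e^u\mu$.

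Let $V_k$ be the set on which index $k$ attains the maximum defining $u$. For $k\ne l$, strict convexity shows that the gradient of $c(y-y_k)-c(y-y_l)$ never vanishes. Hence the sets $V_k$ overlap only in null sets. It follows that $\Phi$ has partial derivatives $p_k-\sigma(V_k)$ at $t$, and so $\sigma(V_k)=p_k$. Set
\[
\tau=\sum_k\int_{V_k}c(y-y_k)\,d\sigma(y).
\]
Sending $V_k$ to $y_k$ couples $\sigma$ with $\rho'$. Therefore $\cT_c(\rho,\sigma)\le\tau+\delta$, and Lemma~\ref{lem:hwi} gives
\begin{equation}\label{eq:up}
D(\rho\|\mu)\le D(\sigma\|\mu)+\tau+I+\delta .
\end{equation}
In the other direction, $D(\sigma\|\mu)=\int u\,d\sigma=\sum_kp_kt_k-2\tau$, and $u(y_k)\ge t_k$. By \eqref{eq:var},
\begin{equation}\label{eq:down}
D(\rho\|\mu)\ge\int u\,d\rho\ge\int u\,d\rho'-\delta\ge D(\sigma\|\mu)+2\tau-\delta .
\end{equation}
Comparing \eqref{eq:up} and \eqref{eq:down}, we find that $\tau\le I+2\delta$.

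By \eqref{eq:cost}, the function $u$ satisfies the hypothesis of Lemma~\ref{lem:cont}, and $\int|\nabla u|^2d\sigma\le24\kappa\tau$. Thus $D(\sigma\|\mu)\le24\kappa B\tau$. Substitute this in \eqref{eq:up} and let $\delta\to0$ to obtain
\[
D(\rho\|\mu)\le(2+24\kappa B)\,I .
\]
By density of $C_c^\infty$, the log-Sobolev constant of $\mu$ is at most $8+96\kappa B\lesssim1+C_*$.
\end{proof}

\begin{remark}
The proof loses a factor $\exp(O(1+K^4))$. A loss at least exponential in $K$ is unavoidable. Take $n=2$ and $h=0$, and let all entries of $J$ equal $K/2$. Testing with $x_1$ gives $2\MLS\ge C_{\mathrm P}\ge\cosh^2(K/2)$. On the other hand, every edge has weight at least $1/4$ in $\cD$, and $\Ent f^2=O((\max f-\min f)^2)$ for any probability measure. So $C_\nabla=O(1)$.
\end{remark}

\section{Consequences for mixing time}\label{sec:mix}
Let $P_t$ be the Glauber semigroup and let $\nu_*=\min_x\nu(x)$. We recall two facts about reversible chains from \cite[Section 3]{DSC}. First, $\|P_tf\|_q\le\|f\|_2$ whenever $2\le q\le1+e^{4t/\LS}$. Second, if $\nu_*\le1/e$ and $r>0$, then
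\[
\max_{x,x'}\Big|\frac{P_t(x,x')}{\nu(x')}-1\Big|\le e^{2-r}\qquad\text{for }\ t\ge\frac{\LS}2\log\log\frac1{\nu_*}+r\,C_{\mathrm P}.
\]
Here $C_{\mathrm P}\le\LS/2$ and $\log(1/\nu_*)\le n\log2+n\|J\|/2+2|h|_1$. Theorem~\ref{thm:ls} therefore gives the following.

\begin{theorem}\label{thm:mix}
Let $n\ge2$, $h=0$ and $0\preceq J\prec\Id$. Then $\|P_tf\|_q\le\|f\|_2$ for $q=1+e^{(1-\|J\|)t/2}$. Moreover, for $0<\epsilon<1$,
\[
\max_{x,x'}\Big|\frac{P_t(x,x')}{\nu(x')}-1\Big|\le\epsilon\qquad\text{as soon as}\qquad t\ge\frac4{1-\|J\|}\log\frac{15n}\epsilon .
\]
\end{theorem}

A unit of time contains $n$ updates on average. For fixed $\|J\|<1$, then, $O(n\log(n/\epsilon))$ expected updates reproduce the probability of every configuration to relative error $\epsilon$. By Theorem~\ref{thm:equiv}, any zero-field model with $\|J\|\le K$ reaches this accuracy in time $O_K(\MLS\log(n/\epsilon))$.

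\section{An influence theorem}\label{sec:inf}
Koehler, Lifshitz, Minzer and Mossel \cite{KLMM} extended the inequalities of Kahn--Kalai--Linial \cite{KKL} and Talagrand \cite{Tal} to Markov random fields of bounded degree with bounded conditional marginals and a log-Sobolev inequality. See also \cite{CCZ} for an approach to discrete isoperimetry through curvature. The lemmas of Section~\ref{sec:ls} give a version for Ising models which needs no bound on degrees or on conditional marginals.

Write $Q_if=f-\EE[f\mid X_{\sim i}]$. Recall that $\Lambda$ is comparable to $\LS$ when $\|J\|$ is bounded, and that $\Lambda\le8/(1-\|J\|)$ when $h=0$ and $\|J\|<1$.

\begin{theorem}\label{thm:tal}
For every $J\succeq0$, $h\in\RR^n$ and $f:\{\pm1\}^n\to\RR$,
\[
\Var f\le2\Lambda^2\sum_{i:\,Q_if\ne0}\frac{\|Q_if\|_2^2}{1+\log\big(\|Q_if\|_2/\|Q_if\|_1\big)} .
\]
\end{theorem}

\begin{proof}
We follow the semigroup scheme of \cite{CL}, using the noise operator of $\nu_y$ in place of the Glauber semigroup. Fix $i$ with $Q_if\ne0$, and let $r_i=\|Q_if\|_2/\|Q_if\|_1\ge1$. Put
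\[
\varphi_t=\sum_{S\ni i}e^{-t|S|}\hat f_S(Y)\chi_S(X,Y),\qquad N_i(t)=\EE\varphi_t^2 .
\]
Then $\varphi_0=(X_i-m_i)\,\partial_if(X)$. For a $\pm1$ variable, the mean absolute deviation equals the variance. So for $p=1,2$,
\[
\EE|\varphi_0|^p=\EE\big[\Var(X_i\mid X_{\sim i},Y)\,|\partial_if|^p\big]\le\EE\big[\Var(X_i\mid X_{\sim i})\,|\partial_if|^p\big]=\EE|Q_if|^p .
\]
For each $y$, the map $\chi_S\mapsto e^{-t|S|}\chi_S$ is a Markov operator preserving $\nu_y$. Hence $\|\varphi_t\|_1\le\|Q_if\|_1$.

Jensen's inequality gives $\Ent\varphi^2\ge\|\varphi\|_2^2\log(\|\varphi\|_2^2/\|\varphi\|_1^2)$. Combine this with Lemmas~\ref{lem:fourier} and~\ref{lem:joint} for $\mathcal F=\{S:i\in S\}$. For $0\le t\le1/2$ we get
\[
N_i(t)\log\frac{N_i(t)}{\|Q_if\|_1^2}\le\Ent\varphi_t^2\le3\Lambda\,\EE\sum_{S\ni i}|S|e^{-2t|S|}\hat f_S^2=-\frac{3\Lambda}2N_i'(t).
\]
By Gronwall's lemma, $\log(N_i(t)/\|Q_if\|_1^2)\le2e^{-2t/(3\Lambda)}\log r_i$. Since $\Lambda\ge4$, this implies
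\begin{equation}\label{eq:decay}
N_i(t)\le\|Q_if\|_2^2\;r_i^{-t/\Lambda},\qquad0\le t\le1/2 .
\end{equation}
For $k\ge1$ we have $1\le4k\int_0^{1/2}e^{-2tk}dt$. Therefore
\[
\EE\Var(f\mid Y)=\EE\sum_{S\ne\emptyset}\hat f_S^2\le4\sum_i\int_0^{1/2}N_i(t)\,dt\le8\Lambda\sum_i\frac{\|Q_if\|_2^2}{1+\log r_i}.
\]
Finally, linearizing \eqref{eq:factor} at $F=1$ gives $\Var f\le(\Lambda/4)\,\EE\Var(f\mid Y)$.
\end{proof}

For $f$ with values in $\{\pm1\}$, put $\Inf_i(f)=\|Q_if\|_2^2=\|Q_if\|_1$. This is at most the probability that $f(X)\ne f(X^i)$. The next statement extends the theorems of \cite{KKL} and of Friedgut \cite{Fri}.

\begin{corollary}\label{cor:kkl}
Let $f:\{\pm1\}^n\to\{\pm1\}$ be nonconstant, and let $I=\sum_i\Inf_i(f)$.
\begin{enumerate}
\item Some coordinate satisfies $\Inf_i(f)\ge\Var f\cdot\dfrac{\log n}{8\Lambda^2n}$.
\item If $\|J\|<1$ and $\epsilon>0$, then $f$ agrees, with probability at least $1-\epsilon$, with a function of at most $I\exp\big(\frac{16\Lambda I}{\epsilon(1-\|J\|)}\big)$ coordinates.
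\end{enumerate}
\end{corollary}

\begin{proof}
Here $r_i=\Inf_i(f)^{-1/2}$. The first claim is clear if some influence exceeds $n^{-1/2}$. Otherwise every $r_i$ is at least $n^{1/4}$, and it follows from Theorem~\ref{thm:tal}.

For the second claim, let $d=2I/(\epsilon(1-\|J\|))$ and $T=\{i:\Inf_i(f)>e^{-8\Lambda d}\}$. Then $|T|\le Ie^{8\Lambda d}$. Use \eqref{eq:cond} for the sets with $|S|>d$, and \eqref{eq:decay} for the others:
\[
\EE\Var(f\mid X_T,Y)=\EE\sum_{S\not\subseteq T}\hat f_S^2\le\frac Id+e^d\sum_{i\notin T}N_i(1/2)\le\frac Id+e^{-d}I\le\frac{2I}d .
\]
Conditioning on $X_T$ replaces the terms of \eqref{eq:density} with $i\in T$ by linear ones. So \eqref{eq:BE} and the proof of \eqref{eq:factor} apply conditionally. After linearization they give
\[
\EE\Var(f\mid X_T)\le\frac{\EE\Var(f\mid X_T,Y)}{1-\|J\|}\le\epsilon .
\]
The sign of $\EE[f\mid X_T]$ is the required function.
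\end{proof}

\section{Some examples}\label{sec:ex}
\paragraph{The SK model in zero field.}
The couplings $J_{ij}$, $i<j$, are independent $\mathcal N(0,\beta^2/n)$ variables. After a diagonal shift, $0\preceq J\preceq(4\beta+o(1))\Id$ with high probability. For $\beta<1/4$ we obtain
\[
\LS\le\frac8{1-4\beta}+o(1).
\]
Theorems~\ref{thm:mix} and~\ref{thm:tal} and Corollary~\ref{cor:kkl} then hold with constants depending only on $\beta$.

For every fixed $\beta$, Theorem~\ref{thm:equiv} gives $\LS\asymp\MLS\asymp1+C_\nabla$ with high probability. Wang's proof of optimal mixing for $\beta<1/2$ \cite{Wang} goes through the bound $\MLS=O_\beta(1)$. With that input, hypercontractivity, $L^\infty$ mixing in time $O_\beta(\log n)$, and the Talagrand and Kahn--Kalai--Linial inequalities extend to $\beta<1/2$. Our argument needs an entropy inequality as input, so the spectral gap of \cite{OAI} does not by itself extend them to $\beta<1$.

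\paragraph{The SK model in a bounded field.}
Let $\beta<1/4$, and let $h$ be deterministic with $|h|_\infty=O(1)$. Let $J_i$ be the off-diagonal part of row $i$. Let $\nu^{(i)}$ be the model with spin $i$ removed, and let $m^{(i)}$ be its mean. By \cite{EKZ}, every exponential tilt of $\nu^{(i)}$ has covariance at most $(1-\|J\|)^{-1}\Id$. Hence
\[
\log\frac{\nu(X_i=1)}{\nu(X_i=-1)}=2h_i+\log\frac{\EE_{\nu^{(i)}}e^{\langle J_i,X\rangle}}{\EE_{\nu^{(i)}}e^{-\langle J_i,X\rangle}}=2\langle J_i,m^{(i)}\rangle+O(1).
\]
Given $m^{(i)}$, the variable $\langle J_i,m^{(i)}\rangle$ is a centered Gaussian of variance at most $\beta^2$. A union bound and Theorem~\ref{thm:ls} give $\LS=O(\sqrt{\log n})$ with high probability.

\paragraph{A star.}
The parameter $L$ cannot be replaced by $|h|_\infty$. Join spin $1$ to every other spin with coupling $t=1/(4\sqrt n)$, and let $h_i=1$ for all $i$. After a diagonal shift, $\|J\|\le1/2$, so $\MLS\le2$. However,
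\[
\frac{\nu(X_1=1)}{\nu(X_1=-1)}=e^2\Big(\frac{\cosh(1+t)}{\cosh(1-t)}\Big)^{n-1}=e^{\Theta(\sqrt n)} ,
\]
and Theorem~\ref{thm:ls} gives $\LS=\Theta(\sqrt n)$.

\appendix
\section{The transport inequality}\label{app}
We prove Lemma~\ref{lem:hwi}. The argument for \eqref{eq:tangent} below is that of Cordero-Erausquin, Gangbo and Houdr\'e \cite{CGH}. We include it because our cost has only linear growth and must first be perturbed.

Replace $\sigma$ by its conditioning on a large ball. As the radius grows, $D(\sigma\|\mu)$ converges to its original value. So does $\cT_c(\rho,\sigma)$, because $c$ is Lipschitz. We may thus assume that both measures have compact support. Let $p=g^2e^{-U}$ and $q$ be their Lebesgue densities.

For $\epsilon>0$, let $b(v)=c(v)+\epsilon|v|^2$. Both $b$ and its Legendre transform $b^*$ are smooth, with bounded, uniformly positive Hessians. For a strictly convex cost and compactly supported densities, the optimal coupling is unique and is induced by a map \cite[Theorem 1.17]{San}. For the cost $b(y'-y)$, this map has the form
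\[
T(y)=y+\theta(y),\qquad\theta=\nabla b^*(\nabla\phi),\qquad\phi(y)=\sup_{y'}\big(\psi(y')-b(y'-y)\big),
\]
where $\psi$ is a Kantorovich potential on a compact set, and the supremum is attained at $T(y)$ for $\rho$-almost every $y$. The same theorem, applied from $\sigma$ to $\rho$, shows that $T$ is injective on a set of full $\rho$-measure.

Since $\nabla^2b$ is bounded, $\phi$ is semiconvex. It therefore has a Hessian in Alexandrov's sense almost everywhere. For $\rho$-almost every $y$, the function $\phi(\cdot)+b(T(y)-\cdot)$ is minimal at $y$, so $\nabla^2\phi+\nabla^2b(\theta)\succeq0$. It follows that
\[
DT=\Id+D\theta=\nabla^2b(\theta)^{-1}\big(\nabla^2b(\theta)+\nabla^2\phi\big)
\]
has nonnegative real eigenvalues, whence $\log\det DT\le\Tr D\theta$. The change of variables formula for injective, approximately differentiable maps \cite[Lemma 5.5.3]{AGS} gives $p=q(T)\det DT$, $\rho$-almost everywhere. Thus
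\[
\int q\log q\ge\int p\log p-\int p\Tr D\theta .
\]
Let $\phi_k$ be mollifications of $\phi$, and let $\theta_k=\nabla b^*(\nabla\phi_k)$. The functions $\operatorname{div}\theta_k=\Tr\big(\nabla^2b^*(\nabla\phi_k)\nabla^2\phi_k\big)$ are uniformly bounded below and converge to $\Tr D\theta$ almost everywhere. Also, $\theta_k\to\theta$ almost everywhere and locally boundedly. Fatou's lemma and integration by parts give $\int p\Tr D\theta\le-\int\langle\nabla p,\theta\rangle$. Hence
\begin{equation}\label{eq:tangent}
\int q\log q\ge\int p\log p+\int\langle\nabla p,\theta\rangle .
\end{equation}
Add $\int U\,d\sigma-\int U\,d\rho=\int(U(T)-U)\,d\rho$ and use \eqref{eq:semi}. We obtain
\begin{align*}
D(\sigma\|\mu)-D(\rho\|\mu)&\ge\int\Big(2g\langle\nabla g,\theta\rangle+\frac{g^2|\theta|^2}4\Big)d\mu-\int c(\theta)\,d\rho\\
&\ge-4\int|\nabla g|^2d\mu-\cT_b(\rho,\sigma).
\end{align*}
The supports are compact, so $\cT_b(\rho,\sigma)\to\cT_c(\rho,\sigma)$ as $\epsilon\to0$. This proves the lemma. \qed

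\begin{thebibliography}{99}
\bibitem{AGS} L. Ambrosio, N. Gigli and G. Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2005.
\bibitem{AJKPV} N. Anari, V. Jain, F. Koehler, H. T. Pham and T.-D. Vuong. Entropic independence I: Modified log-Sobolev inequalities for fractionally log-concave distributions and high-temperature Ising models. arXiv:2106.04105, 2021.
\bibitem{BGL} D. Bakry, I. Gentil and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{BB} R. Bauerschmidt and T. Bodineau. A very simple proof of the LSI for high temperature spin systems. \emph{J. Funct. Anal.} 276, 2019.
\bibitem{BL} S. Bobkov and M. Ledoux. Poincar\'e's inequalities and Talagrand's concentration phenomenon for the exponential distribution. \emph{Probab. Theory Related Fields} 107, 1997.
\bibitem{CE} Y. Chen and R. Eldan. Localization schemes: A framework for proving mixing bounds for Markov chains. In \emph{FOCS}, 2022.
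\bibitem{CCZ} Z. Chen, Z. Chen and X. Zhang. Discrete isoperimetric inequalities via curvature. arXiv:2609.24687, 2026.
\bibitem{CGH} D. Cordero-Erausquin, W. Gangbo and C. Houdr\'e. Inequalities for generalized entropy and optimal transportation. \emph{Contemp. Math.} 353, 2004.
\bibitem{CL} D. Cordero-Erausquin and M. Ledoux. Hypercontractive measures, Talagrand's inequality, and influences. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 2050, 2012.
\bibitem{DSC} P. Diaconis and L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. \emph{Ann. Appl. Probab.} 6, 1996.
\bibitem{EKZ} R. Eldan, F. Koehler and O. Zeitouni. A spectral condition for spectral gap: Fast mixing in high-temperature Ising models. \emph{Probab. Theory Related Fields} 182, 2022.
\bibitem{Fri} E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. \emph{Combinatorica} 18, 1998.
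\bibitem{HS} \emph{Functional inequalities for spin systems via the Hubbard--Stratonovich transformation}. Preprint, arXiv:2612.32699, 2026.
\bibitem{GRS} N. Gozlan, C. Roberto and P.-M. Samson. A new characterization of Talagrand's transport-entropy inequalities and applications. \emph{Ann. Probab.} 39, 2011.
\bibitem{Gross} L. Gross. Logarithmic Sobolev inequalities. \emph{Amer. J. Math.} 97, 1975.
\bibitem{JKO} R. Jordan, D. Kinderlehrer and F. Otto. The variational formulation of the Fokker--Planck equation. \emph{SIAM J. Math. Anal.} 29, 1998.
\bibitem{KKL} J. Kahn, G. Kalai and N. Linial. The influence of variables on Boolean functions. In \emph{FOCS}, 1988.
\bibitem{KLMM} F. Koehler, N. Lifshitz, D. Minzer and E. Mossel. Influences in mixing measures. arXiv:2307.07625, 2023.
\bibitem{OAI} OpenAI. A spectral gap throughout the high-temperature Sherrington--Kirkpatrick phase. Preprint, github.com/openai/math, 2026.
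\bibitem{OV} F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.} 173, 2000.
\bibitem{STY} J. Salez, K. Tikhomirov and P. Youssef. Upgrading MLSI to LSI for reversible Markov chains. \emph{J. Funct. Anal.} 285, 2023.
\bibitem{San} F. Santambrogio. \emph{Optimal Transport for Applied Mathematicians}. Birkh\"auser, 2015.
\bibitem{Tal} M. Talagrand. On Russo's approximate zero-one law. \emph{Ann. Probab.} 22, 1994.
\bibitem{Wang} S. Wang. Optimal mixing of Glauber dynamics for the Sherrington--Kirkpatrick model at $\beta<1/2$. arXiv:2608.22159, 2026.
\end{thebibliography}
\end{document}
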